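\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{A short proof of the tree bound on pseudocodeword weights
for non-binary LDPC codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kelley, Sridhara and Rosenthal proved that nonzero graph-cover
pseudocodewords of a left regular $q$-ary LDPC graph with unit edge weights
obey the tree bound, both on the $q$-ary symmetric channel and on the AWGN
channel with the PAM signal set $\{0,\dots,q-1\}$. A short, self-contained
proof is given by counting walks in the cover itself. It needs no
fundamental cone inequalities and no case distinction on the girth. It also
applies to irregular graphs, with the smallest left degree in the bound, and
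to edge weights that are not zero divisors.
\end{abstract}

\section{Introduction}

Iterative decoders for low density parity check (LDPC) codes act locally,
and so cannot tell a constraint graph from its finite covers. The codewords
of these covers, known as pseudocodewords, compete with the transmitted word
\cite{kv}, which makes lower bounds on their minimum weight $w_{\min}$
desirable. Tanner \cite{tanner} bounded the minimum distance $d_{\min}$ from
below by a function $T(d,g)$ of the left degree and the girth. The same
\emph{tree bound} was obtained for $w_{\min}$ of binary codes in
\cite{ksxr,ks}. Kelley, Sridhara and Rosenthal \cite{ksr} (see also
\cite{ksr2}) extended it to $q$-ary codes, on the $q$-ary symmetric channel
and on the additive white Gaussian noise (AWGN) channel with pulse amplitude
modulation (PAM). In this paper we give a simpler proof of their result.

The earlier proofs known to us begin by averaging over the cover. They need a
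fundamental cone inequality for the averages at each constraint node; the
$q$-ary form is stated in \cite{ksr} and proved in \cite[Thm.~3.1]{sf}. These
inequalities are then summed layer by layer along a tree in the base graph.
For even $g/2$ the tree needs an extra partial layer, as described in
\cite{xf}. We replace these steps by one injection. In the cover, we start
walks from all copies of a single edge at once, and observe that the short
ones end at distinct nodes. Thus the cone inequalities and the two cases
disappear, and the minimum distance needs no separate argument.

Several ingredients are borrowed. Following the support of a codeword through
the constraints is Tanner's idea. Counting non-backtracking walks in both
directions from an edge is a standard way to prove Moore bounds; see
\cite{ahl,hoory} and \cite[Obs.~4.2]{br}. The ratio that we bound is, for
binary codes, Feldman's max-fractional weight \cite{feldman}, and the passage
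from this ratio to each channel is a condensed form of the estimates in
\cite{ksr}. Our contribution is to carry out the count in the cover.

Section II rewrites the tree bound as a single sum. Section III proves the
counting lemma and deduces the bound on each channel, and Section IV
concludes. No result from the literature is used in the proofs.

\section{Binary LDPC codes}

\begin{definition}
For an integer $d\ge1$ and an even integer $g\ge4$, the tree bound $T(d,g)$
is the integer
\[
\begin{cases}
1+\sum_{j=0}^{(g-6)/4}d(d-1)^j, & \frac g2\text{ odd},\\[4pt]
1+\sum_{j=0}^{(g-8)/4}d(d-1)^j+(d-1)^{\frac{g-4}{4}}, & \frac g2\text{ even},
\end{cases}
\]
where empty sums are zero and $0^0=1$.
\end{definition}

Since $d(d-1)^j=(d-1)^j+(d-1)^{j+1}$, both expressions add up the first $g/2$
terms of the sequence $1$, $1$, $d-1$, $d-1$, $(d-1)^2$, $(d-1)^2,\dots$.
That is,
\begin{equation}
T(d,g)=\sum_{k=1}^{g/2}(d-1)^{\lfloor (k-1)/2\rfloor}.
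\label{eq:T}
\end{equation}

\begin{theorem}[\cite{ksxr,ks}]
{\em A binary LDPC constraint graph of girth $g$ whose variable nodes have
degree at least $d$ satisfies $w_{\min}\ge T(d,g)$ on the binary symmetric
and AWGN channels.}
\end{theorem}

We recover this theorem as the case $q=2$ of Theorems~\ref{thm:qsc}
and~\ref{thm:awgn}.

\section{Non-binary LDPC codes}

Throughout, $G$ is the constraint graph of a parity check matrix of a $q$-ary
code. It has girth $g$, and its variable nodes $0,\dots,n-1$ all have degree
at least $d\ge1$. We abbreviate $T(d,g)$ to $T$. The code symbols are labeled
$0,\dots,q-1$, with $0$ the additive identity. A constraint node requires the
symbols at its neighbors, multiplied by the edge weights, to sum to zero.

We assume throughout that an edge weight times a nonzero symbol is nonzero.
This holds for the unit weights considered in \cite{ksr}, for all nonzero
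weights over a field, and for weights in a ring that are not zero divisors.

\subsection{Pseudocodewords of $q$-ary LDPC codes}

A cover $\hat G$ of degree $\ell$ replaces each node of $G$ by a \emph{cloud}
of $\ell$ copies. It replaces each edge by $\ell$ copies of the same weight,
forming a perfect matching between the two clouds. Sending each copy to its
original projects $\hat G$ onto $G$.

Let $\hat{\bf c}=(\hat c_v)$ be a nonzero codeword of $\hat G$. Its
\emph{pseudocodeword} is the $n\times q$ matrix $F=(f_{i,m})$, where
$\ell f_{i,m}$ counts the nodes $v$ in cloud $i$ with $\hat c_v=m$. On a
given channel, $w_{\min}$ is the infimum of the weights of these matrices
over all finite covers and all nonzero $\hat{\bf c}$.

Let $S$ be the support of $\hat{\bf c}$, and let $S_i$ be the part of $S$ in
cloud $i$, so that $|S_i|=\ell(1-f_{i,0})$. Put
\[
a=\max_i|S_i|\ge1 .
\]
A sum with exactly one nonzero term is nonzero. This gives the only property
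of $\hat{\bf c}$ that we need:
\begin{itemize}
\item[(P)] A constraint node of $\hat G$ with a neighbor in $S$ has a second
neighbor in $S$.
\end{itemize}

\subsection{Bound on the support and on minimum distance}

Tanner's bound, applied to $\hat G$, gives only $|S|\ge T$. The next lemma
gains the factor $a$. A walk is \emph{non-backtracking} if it never uses the
same edge twice in succession. Projection to $G$ preserves this property,
because distinct edges at a node of $\hat G$ are copies of distinct edges.

\begin{lemma}
{\em Every nonzero codeword of a finite cover of $G$ satisfies
$|S|\ge aT$.}
\label{lem:count}
\end{lemma}

\begin{IEEEproof}
Choose $i$ with $|S_i|=a$ and an edge $\eta$ of $G$ at $i$. Call a
non-backtracking walk in $\hat G$ \emph{active} if its first edge is a copy
of $\eta$, taken in either direction, all its variable nodes lie in $S$, and
it ends at a variable node. Let $N_k$ be the number of active walks of
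length $k$.

Each $v\in S_i$ lies on a copy $\{v,u\}$ of $\eta$. The walk $(u,v)$ is
active, and by (P) so is some walk $(v,u,v')$. Hence $N_1,N_2\ge a$. An
active walk can leave its last node along at least $d-1$ edges without
backtracking, and by (P) each choice leads on to a node of $S$. Hence
$N_{k+2}\ge(d-1)N_k$. By (\ref{eq:T}), there are at least $aT$ active walks
of length at most $g/2$.

It suffices to show that these walks end at distinct nodes of $S$. Suppose
two of them have the same last node. Their projections share the edge $\eta$,
so together they form a connected subgraph of $G$ with fewer than $g$ edges,
which must be a tree. A non-backtracking walk in a tree is a path. So each
projection is the unique path in this tree to the common last node from the
farther end of $\eta$, and the projections are equal. Finally, a walk in
$\hat G$ is determined by its projection and its last node, since it can be
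retraced through the matchings. The two walks therefore coincide.
\end{IEEEproof}

For $\ell=1$ the lemma reads $d_{\min}\ge T(d,g)$.

\subsection{Pseudocodeword weight on the $q$-ary symmetric channel}

\begin{definition}[\cite{ksr}]
Select the $e$ largest entries $f_{i,m}$ with $m\ne0$, taking at most one
from each row. Let $A$ be their sum, let $I$ be the set of their rows, and
put $B=\sum_{i\notin I}(1-f_{i,0})$. For the least $e$ with $A\ge B$, set
\[
w_{qSC}(F)=\begin{cases}2e,& A=B,\\ 2e-1,& A>B.\end{cases}
\]
\end{definition}

The proof below is valid however ties between entries are broken.

\subsection{Tree bound on the $q$-ary symmetric channel}

\begin{theorem}
{\em Let $G$ have girth $g$, left degrees at least $d$, and edge weights as
above. On the $q$-ary symmetric channel,
\[ w_{\min}\ge T(d,g). \]}
\label{thm:qsc}
\end{theorem}

\begin{IEEEproof}
The $e$ clouds indexed by $I$ contain at most $ea$ nodes of $S$. Thus
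$\ell A\le ea$, while $\ell B\ge|S|-ea\ge(T-e)a$ by Lemma~\ref{lem:count}.
If $A=B$, then $2e\ge T$. If $A>B$, then $2e>T$, and so $2e-1\ge T$ because
$T$ is an integer.
\end{IEEEproof}

\subsection{Pseudocodeword weight on the AWGN channel}

\begin{definition}[\cite{fkkr,ksr}]
Under $q$-PAM, with the symbol $m$ sent as the real number $m$, the weight of
$F$ is
\[
w_{AWGN}(F)=
\frac{\bigl(\sum_i\sum_m f_{i,m}m^2\bigr)^2}
     {\sum_i\bigl(\sum_m f_{i,m}m\bigr)^2}.
\]
\end{definition}

Regard each $\hat c_v$ as an integer in $\{0,\dots,q-1\}$. Multiplying the
numerator and the denominator by $\ell^2$ expresses the weight on the cover:
\begin{equation}
w_{AWGN}(F)=\frac{E^2}{\sum_i\bigl(\sum_{v\in S_i}\hat c_v\bigr)^2},
\qquad E=\sum_{v\in S}\hat c_v^{\,2}.
\label{eq:awgn}
\end{equation}

\subsection{Tree bound on the AWGN channel under $q$-PAM}

\begin{theorem}
{\em Let $G$ have girth $g$, left degrees at least $d$, and edge weights as
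above. On the AWGN channel with signal set $\{0,\dots,q-1\}$,
\[ w_{\min}\ge T(d,g). \]}
\label{thm:awgn}
\end{theorem}

\begin{IEEEproof}
In each cloud, the Cauchy--Schwarz inequality gives
$(\sum_{v\in S_i}\hat c_v)^2\le a\sum_{v\in S_i}\hat c_v^{\,2}$. So the
denominator in (\ref{eq:awgn}) is at most $aE$. Since $\hat c_v\ge1$ on $S$,
Lemma~\ref{lem:count} yields $w_{AWGN}(F)\ge E/a\ge|S|/a\ge T$.
\end{IEEEproof}

\begin{remark}
Weights for two-dimensional signal sets $\{s_0,\dots,s_{q-1}\}$ are also
defined in \cite{ksr}, although the AWGN theorem there concerns only PAM.
Replacing $\hat c_v$ in (\ref{eq:awgn}) by the vector $s_{\hat c_v}-s_0$, and
its squares and squared sums by squared norms, gives the squared effective
distance $D(F)$. (We take $D(F)=\infty$ if the denominator vanishes.) With
$\delta=\min_{m\ne0}\|s_m-s_0\|$ we now have $E\ge\delta^2|S|$, so the same
proof gives
\[
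D(F)\ge\delta^2\,T(d,g).
\]
For $q$-PSK, $\delta=2\sin(\pi/q)$ and the weight in \cite{ksr} is $D(F)/4$.
Hence $w_{\min}\ge\sin^2(\pi/q)\,T(d,g)$ in this case.

The factor $\sin^2(\pi/q)$ cannot be increased in general. For $d\ge2$, take
the vertices of $K_{d,d}$ as variable nodes and its edges as constraints over
$\mathbb{Z}_q$, with unit weights. Then $g=8$ and $T=2d$. The codeword equal
to $1$ on one side and $-1$ on the other has $D=2d\,\delta^2$.
\end{remark}

\section{Conclusions}

The tree bounds of \cite{ksr} for the minimum distance, the $q$-ary symmetric
channel and the AWGN channel under $q$-PAM were all derived from one count of
walks in a cover. These bounds contain the classical Moore bound: take the
vertices of a graph as binary variables, its edges as constraints, and the
all-ones codeword. Any proof must therefore establish at least that much. The
one extra fact about covers used in Lemma~\ref{lem:count} is that walks lift
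uniquely, and each channel then takes a few lines.

\end{document}
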